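\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,xspace}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\algo}{\textsc{V-share}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\algo Revisited:\\ A Short Convergence Proof from a Conserved Quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\algo \citep{saha2026} is an advantage-based value-learning algorithm in which every sample moves the values of all actions at the visited state. Its convergence under Markovian sampling was proved by the ODE method, and its mean-square error was bounded with a Moreau-envelope Lyapunov function. We give a short, self-contained proof that uses neither. The update conserves a linear combination of the value and advantage tables. Eliminating the value table leaves a recursion that changes one entry per sample, and the original hypothesis on the residual weight is exactly the condition that the target of this entry be contractive, up to bounded martingale noise. Boundedness and almost-sure convergence then follow from one deterministic inequality, martingale convergence, and the ergodic theorem for finite chains. The same inequality gives the finite-time bound, without its mixing-time factor, and the almost-sure convergence of the two-timescale variant.
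\end{abstract}

\section{Introduction}

A reinforcement learning agent can find an optimal policy by estimating the optimal action-value function $Q^\star$ from a single trajectory. Q-learning \citep{watkins1992} does so one table entry at a time: the sampled entry is averaged with a noisy target, and that target depends contractively on the table. These two features are what the classical convergence proofs use \citep{tsitsiklis1994,jaakkola1994}.

Advantage-based algorithms \citep{baird1993,wang2016,daley2025} store $Q(s,a)$ as a sum $V(s)+A(s,a)$. An update of $V(s)$ changes a whole row of $Q$, so the classical proofs appear not to apply. \citet{saha2026} introduced such an algorithm, \algo, whose advantage update carries an importance weight and a parameter $\beta$. Their main theorem states that the iterates are bounded and converge to $Q^\star$ almost surely whenever an explicit constant $\kappa_\beta$ is positive. They show that the update contracts after averaging over the stationary distribution. General results on Markovian stochastic approximation then carry this property from the average to the sample path, and most of the difficulty lies in that transfer. This suggests a question:

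\emph{Can \algo be analyzed one sample at a time, without averaging its update?}

\textbf{Contributions.}
It can, if one follows the advantage table instead of $Q$.

\begin{enumerate}[leftmargin=*,nosep]
\item We observe that \algo conserves $\beta V(s)-\sum_a\pi_b(a|s)A(s,a)$, where $\pi_b$ is the behavior policy. The advantage table therefore obeys a closed recursion of Q-learning type, whose contraction condition is precisely $\kappa_\beta>0$ (Lemma~\ref{lem:form}).

\item We deduce the almost-sure convergence theorem of \citet[Theorem~3.1]{saha2026} for all non-increasing Robbins--Monro stepsizes (Theorem~\ref{thm:as}). Sections~\ref{sec:coordinates} and~\ref{sec:asymptotic} contain the entire proof.

\item With the same tools we prove their finite-time bound (their Theorem~3.2), with the mixing time removed from the error term, and their two-timescale convergence theorem (their Theorem~3.4).
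\end{enumerate}

\textbf{Related work.}
The algorithm, the constant $\kappa_\beta$, and the original theorems are due to \citet{saha2026}. Their asymptotic proof invokes the Markovian version, due to \citet{liu2025}, of the stability theorem of \citet{borkar2000}. That result rests on rescaled interpolations, a compactness argument, and an ODE at infinity. Their finite-time proof invokes the Moreau-envelope theory of \citet{chen2024}.

Other general routes start from the same averaged contraction. \citet{qian2024} combine a Moreau envelope with a subsequence of skeleton iterates, for stepsize exponents above $2/3$. The most direct route we know that covers all exponents in $(1/2,1]$ is that of \citet{liu2026}. It uses a Moreau envelope, a correction built from the Poisson equation, and an almost-supermartingale theorem, and it also yields almost-sure rates. For martingale noise, \citet{chandak2026} avoids the envelope by subtracting an averaged noise sequence, following \citet{bravo2024}. All of these results apply far beyond \algo. Our proof is specific to it, and in return needs no mean operator, smoothing, or Poisson equation. The almost-sure result needs no mixing estimate either.

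The step that is new, to our knowledge, is Lemma~\ref{lem:form}. It has a precedent in \citet{daley2025}, who note that tabular dueling Q-learning leaves the mean advantage invariant. \citet{lee2026} studies that algorithm in centered coordinates under i.i.d.\ sampling. After Lemma~\ref{lem:form} we are in the setting of \citet{tsitsiklis1994} and \citet{jaakkola1994}, and Lemma~\ref{lem:path} is a compact form of their comparison argument, which we prove rather than cite. As in \citet{szepesvari1999} and \citet{wainwright2019}, we evaluate the noise at $Q^\star$, so that it is bounded. Counting visits over windows, as we do for the finite-time bound, is standard for Q-learning \citep{beck2012,qu2020,li2020}, and \citet{li2020} showed there that the mixing time need only affect the burn-in.

\section{Problem Setup}

We use the model of \citet{saha2026}. Throughout, $\|\cdot\|$ is the sup norm.

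\textbf{Discounted MDP and sampling model.}
Fix a finite Markov decision process $(\cS,\cA,P,r,\gamma)$ with $r(s,a)\in[0,1]$ and $\gamma\in[0,1)$. Its \textbf{optimal action-value function} satisfies the Bellman equation
\[
Q^\star(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q^\star(s',a').
\]
From an arbitrary initial state, the learner observes a trajectory with $a_t\sim\pi_b(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$. Let $\cF_t$ be the $\sigma$-field generated by $s_0,a_0,\dots,a_{t-1},s_t$.

\begin{assumption}[Ergodic behavior policy]
\label{ass:behavior}
All probabilities $\pi_b(a|s)$ are positive, and the chain $(s_t)$ is irreducible and aperiodic.
\end{assumption}

Let $d$ be the stationary distribution of $(s_t)$. For a pair $i=(s,a)$, write
\[
\pi_i:=\pi_b(a|s),\qquad \mu_i:=d(s)\pi_i,\qquad I_t(i):=\mathbf 1\{(s_t,a_t)=i\},
\]
and let $b_{\min}:=\min_i\pi_i$ and $\mu_{\min}:=\min_i\mu_i$. The \textbf{behavior average} of a table $x$ is $(Bx)(s):=\sum_a\pi_b(a|s)x(s,a)$. We regard a function of $s$ as a table that is constant in $a$. Thus $B$ fixes functions of $s$, and $\|Bx\|\le\|x\|$.

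\textbf{The \algo update.}
Fix $\beta>0$, initial tables $V_0,A_0$, and deterministic stepsizes $\alpha_t>0$. With $Q_t:=V_t+A_t$ and the \textbf{temporal-difference (TD) error}
$\delta_t:=r(s_t,a_t)+\gamma\max_{a'}Q_t(s_{t+1},a')-Q_t(s_t,a_t)$,
the algorithm sets
\begin{equation}
\label{eq:update}
V_{t+1}(s_t)=V_t(s_t)+\alpha_t\delta_t,
\qquad
A_{t+1}(s_t,a_t)=A_t(s_t,a_t)+\frac{\alpha_t\beta}{\pi_b(a_t|s_t)}\,\delta_t,
\end{equation}
and leaves all other entries unchanged. Its guarantees involve the constants
\[
\kappa_\beta:=\min_{s,a}d(s)\bigl[(1-\gamma)\beta-(1+\gamma)+2\pi_b(a|s)\bigr],
\qquad
L_\beta:=\max_{s,a}d(s)\bigl(\beta+\pi_b(a|s)\bigr).
\]

\section{Main Results}

Section~\ref{sec:coordinates} rewrites \algo as a recursion for the advantage table alone, and Section~\ref{sec:asymptotic} proves that it converges. Sections~\ref{sec:finite} and~\ref{sec:two} apply the same two lemmas to the finite-time bound and to the two-timescale variant.

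\subsection{\algo in Advantage Coordinates}
\label{sec:coordinates}

\textbf{A conserved quantity.}
One step of \eqref{eq:update} adds $\alpha_t\delta_t$ to $V(s_t)$. Because the importance weight cancels, it adds $\beta\alpha_t\delta_t$ to $(BA)(s_t)$. Hence $\beta V_t-BA_t$ does not depend on $t$. We measure errors from the decomposition of $Q^\star$ that has the same conserved value, namely
\[
\bar V:=V_0-\frac{B(Q_0-Q^\star)}{1+\beta},\qquad \bar A:=Q^\star-\bar V .
\]
Put $v_t:=V_t-\bar V$, $x_t:=A_t-\bar A$, and $e_t:=Q_t-Q^\star=v_t+x_t$. Then $Bx_0=Be_0-v_0=\beta v_0$, so conservation gives, for every $t$,
\begin{equation}
\label{eq:invariant}
\beta v_t=Bx_t,\qquad\text{and therefore}\qquad \beta e_t=\beta x_t+Bx_t .
\end{equation}

\textbf{The noise.}
Let $\xi_t:=r(s_t,a_t)+\gamma\max_{a'}Q^\star(s_{t+1},a')-Q^\star(s_t,a_t)$ be the TD error of $Q^\star$. It satisfies $|\xi_t|\le\sigma:=1+(1+\gamma)\|Q^\star\|$, and $\E[\xi_t\mid\cF_t,a_t]=0$ by the Bellman equation. With $\Delta_t:=\max_{a'}Q_t(s_{t+1},a')-\max_{a'}Q^\star(s_{t+1},a')$,
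\begin{equation}
\label{eq:td}
\delta_t=\xi_t+\gamma\Delta_t-e_t(s_t,a_t),\qquad |\Delta_t|\le\|e_t\| .
\end{equation}

\begin{lemma}[Single-entry form]
\label{lem:form}
For every $t$ and every pair $i$, there is a number $u_t(i)$ such that
\begin{equation}
\label{eq:form}
x_{t+1}(i)=\bigl(1-\lambda_t(i)\bigr)x_t(i)+\lambda_t(i)u_t(i)+\zeta_t(i),
\qquad |u_t(i)|\le\rho_i\|x_t\|,
\end{equation}
where $\lambda_t(i):=\alpha_tw_iI_t(i)$, $\zeta_t(i):=\alpha_tI_t(i)\beta\xi_t/\pi_i$, and
\[
w_i:=\frac{\beta+\pi_i}{\pi_i},\qquad
\rho_i:=\frac{\gamma(1+\beta)+1-\pi_i}{\beta+\pi_i}.
\]
Moreover, $\kappa_\beta=\min_i\mu_iw_i(1-\rho_i)$ and $L_\beta=\max_i\mu_iw_i$. In particular, $\kappa_\beta>0$ if and only if $\rho:=\max_i\rho_i<1$.
\end{lemma}

\begin{proof}
If $I_t(i)=0$, take $u_t(i)=0$. If $i=(s_t,a_t)$, then \eqref{eq:invariant} and \eqref{eq:td} give
\[
\beta\delta_t=\beta\xi_t-(\beta+\pi_i)x_t(i)
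+\Bigl[\gamma\beta\Delta_t-\sum_{a\ne a_t}\pi_b(a|s_t)x_t(s_t,a)\Bigr].
\]
Since $\beta\|e_t\|\le(1+\beta)\|x_t\|$, the bracket has absolute value at most $(\gamma(1+\beta)+1-\pi_i)\|x_t\|$. Write it as $(\beta+\pi_i)u_t(i)$ and substitute into $x_{t+1}(i)=x_t(i)+\alpha_t\beta\delta_t/\pi_i$. The formulas for $\kappa_\beta$ and $L_\beta$ follow from $\mu_iw_i=d(s)(\beta+\pi_i)$ for $i=(s,a)$.
\end{proof}

\subsection{Asymptotic Guarantees}
\label{sec:asymptotic}

\textbf{A pathwise inequality.}
For $n\le t$, let $\Lambda_{n,t}(i):=1-\prod_{k=n}^{t-1}(1-\lambda_k(i))$. The following lemma is deterministic and applies to any sequence of vectors of the form \eqref{eq:form}.

\begin{lemma}[Pathwise bound]
\label{lem:path}
Suppose \eqref{eq:form} holds from time $n$ on, with all $\lambda_k(i)\in[0,1]$. If $\|x_k\|\le X$ and $\|\sum_{l=n}^{k-1}\zeta_l\|\le\varepsilon$ for $n\le k\le t$, then
\begin{equation}
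\label{eq:path}
|x_t(i)|\le\bigl(1-\Lambda_{n,t}(i)\bigr)\|x_n\|+\Lambda_{n,t}(i)\,\rho_iX+2\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Let $M_k:=\sum_{l=n}^{k-1}\zeta_l(i)$ and $y_k:=x_k(i)-M_k$. Then
\[
y_{k+1}=\bigl(1-\lambda_k(i)\bigr)y_k+\lambda_k(i)\bigl(u_k(i)-M_k\bigr).
\]
So $y_t$ is a convex combination of $x_n(i)$, with weight $1-\Lambda_{n,t}(i)$, and of numbers of absolute value at most $\rho_iX+\varepsilon$. Finally, $|x_t(i)|\le|y_t|+\varepsilon$.
\end{proof}

\begin{theorem}[Almost-sure convergence]
\label{thm:as}
Let Assumption~\ref{ass:behavior} hold and $\kappa_\beta>0$. Let $(\alpha_t)$ be non-increasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then, almost surely, the iterates \eqref{eq:update} are bounded and
\[
Q_t\to Q^\star,\qquad V_t\to\bar V,\qquad A_t\to\bar A .
\]
\end{theorem}

\begin{proof}
\textbf{1. The noise is summable.}
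The partial sums of $\sum_t\zeta_t(i)$ form a martingale bounded in $L^2$, so they converge almost surely. Thus $\varepsilon_n:=\sup_{k\ge n}\|\sum_{l=n}^{k-1}\zeta_l\|$ is finite and tends to $0$.

\textbf{2. Every entry forgets its past.}
By the ergodic theorem for finite irreducible chains, the pair $i$ is almost surely visited with limiting frequency $\mu_i>0$. Hence there is a random integer $K$ such that, for every $k\ge1$, its $k$th visit occurs by time $Kk$. Since $w_i\ge1$ and the stepsizes are non-increasing,
\[
\sum_t\lambda_t(i)\ \ge\ \sum_{k\ge1}\alpha_{Kk}\ \ge\ \frac1K\sum_{t\ge K}\alpha_t=\infty .
\]

\textbf{3. Conclusion.}
Fix a sample path with these properties, and take $n$ so large that $\alpha_nw_i\le1$ for all $i$. For $m\ge n$ and $X=\max_{n\le k\le m}\|x_k\|$, inequality \eqref{eq:path} gives $X\le\|x_n\|+\rho X+2\varepsilon_n$. As $\rho<1$ and $m$ is arbitrary, $(x_t)$ is bounded. Now take $X=\sup_{k\ge n}\|x_k\|$ and let $t\to\infty$ in \eqref{eq:path}. By Step~2, $\Lambda_{n,t}(i)\to1$, so
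\[
\limsup_{t\to\infty}\|x_t\|\le\rho\sup_{k\ge n}\|x_k\|+2\varepsilon_n .
\]
Letting $n\to\infty$ gives $\limsup_t\|x_t\|\le\rho\limsup_t\|x_t\|<\infty$. Hence $x_t\to0$, and \eqref{eq:invariant} gives $v_t\to0$ and $e_t\to0$.
\end{proof}

\textit{Implications of Theorem~\ref{thm:as}.}
The choice $\alpha_t=c/(t+h)^p$, with $c,h>0$ and $p\in(1/2,1]$, gives Theorem~3.1 of \citet{saha2026} under the same hypothesis $\kappa_\beta>0$. The proof also identifies the separate limits of $V_t$ and $A_t$, and it does not use aperiodicity.

\begin{remark}[Boundedness by induction]
\citet[Appendix~B.3]{saha2026} note that the induction which bounds the Q-learning iterates \citep{gosavi2006} fails for $Q_t$. It succeeds for $x_t$. Indeed, $|\zeta_t(i)|\le\lambda_t(i)\sigma$, so if $\alpha_tw_i\le1$ for all $t$ and $i$, then \eqref{eq:form} gives $\|x_t\|\le\max\{\|x_0\|,\sigma/(1-\rho)\}$ on every sample path.
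\end{remark}

\subsection{Finite-Time Guarantees}
\label{sec:finite}

Let $t_\delta$ be the least time after which the chain of transitions $Y_{t+1}:=(s_t,a_t,s_{t+1})$ is within $\delta$ of its stationary distribution in total variation, from every starting point. Put $\tmix:=t_{1/4}$ and $N:=|\cS||\cA|$. In our notation, the noise constant of \citet{saha2026} is
\[
c_{2,\beta}=\Bigl(2\|Q^\star\|+\frac{(1+\beta/b_{\min})\sigma}{L_\beta}\Bigr)^2 .
\]
If $N=1$, then $e_{t+1}=(1-\alpha_t\kappa_\beta)e_t$ and there is nothing to prove. We therefore assume $N\ge2$, which forces $\tmix\ge1$.

\begin{theorem}[Finite-time convergence]
\label{thm:finite}
Let Assumption~\ref{ass:behavior} hold and $\kappa_\beta>0$. Suppose that
\begin{equation}
\label{eq:steps}
0\le\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\le\frac{\kappa_\beta}{4}\quad\text{for all }t,
\qquad
\alpha_0L_\beta\,\tmix\log N\le\frac{\mu_{\min}^2}{2000}.
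\end{equation}
Then, for an absolute constant $C$ and every $k\ge0$,
\[
\E\|Q_k-Q^\star\|^2\le
C\|Q_0-Q^\star\|^2\exp\Bigl(-\frac{2\kappa_\beta}{3}\sum_{t<k}\alpha_t\Bigr)
+C\,\frac{\alpha_kL_\beta^3c_{2,\beta}\log N}{\kappa_\beta^2}.
\]
\end{theorem}

\textbf{Proof sketch.}
Appendix~\ref{app:finite} contains the complete argument. Cut time into windows of total stepsize about $1/(2L_\beta)$ and apply Lemma~\ref{lem:path} on each. The visit counts concentrate, so a window reduces the error by a fraction of order $\kappa_\beta/L_\beta$. By the Azuma--Hoeffding inequality, a window starting at time $n$ adds noise of order $(\alpha_nL_\beta c_{2,\beta}\log N)^{1/2}$. It remains to sum a geometric series.

\textit{Implications of Theorem~\ref{thm:finite}.}
For a small constant stepsize $\alpha$, Theorem~3.2 of \citet{saha2026} bounds the mean-square error by
\[
\mathcal O\Bigl(\|Q_0-Q^\star\|^2\bigl(1-\tfrac{\alpha\kappa_\beta}{2}\bigr)^{k-t_{\alpha L_\beta}}
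+\frac{\alpha L_\beta^3c_{2,\beta}\log N}{\kappa_\beta^2}\,t_{\alpha L_\beta}\Bigr).
\]
Since $e^{-2y/3}\le1-y/2$ on $[0,1/2]$, Theorem~\ref{thm:finite} implies this bound and removes the factor $t_{\alpha L_\beta}\ge1$. For $\alpha_t=4/(\kappa_\beta(t+h))$ with $h$ large, it gives $\mathcal O(1/k)$ in place of the rate $\mathcal O(\log k/k)$ in their Theorem~B.4. Appendix~\ref{app:steps} shows that \eqref{eq:steps} covers their explicit range of small stepsizes. Their two-stage bound (their Theorem~3.3) follows by applying Theorem~\ref{thm:finite} to each stage, conditionally on the history at the switch.

\subsection{Two-Timescale \algo}
\label{sec:two}

The two-timescale variant replaces the product $\alpha_t\beta$ in \eqref{eq:update} by a separate deterministic stepsize $\tau_t>0$. Its step at time $t$ is thus a \algo step with parameter $\beta_t:=\tau_t/\alpha_t$.

\begin{theorem}[Almost-sure convergence with two timescales]
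\label{thm:two}
Let Assumption~\ref{ass:behavior} hold. Let $(\tau_t)$ be non-increasing, with $\sum_t\tau_t=\infty$ and $\sum_t\tau_t^2<\infty$, and let $\beta_t$ increase to infinity. Then $Q_t\to Q^\star$ almost surely.
\end{theorem}

\textbf{Proof sketch.}
Appendix~\ref{app:two} contains the complete argument. Define $x_t$ so that \eqref{eq:invariant} holds with the current parameter $\beta_t$. The change of parameter adds a term to $\zeta_t$ whose coefficients telescope. The factors $\rho_i$ tend to $\gamma<1$, and the proof of Theorem~\ref{thm:as} applies.

\textit{Implications of Theorem~\ref{thm:two}.}
Taking $\tau_t\propto(t+h)^{-p}$ and $\alpha_t\propto(t+h)^{-q}$ with $1/2<p<q\le1$ gives Theorem~3.4 of \citet{saha2026}. No threshold appears because $\beta_t$ eventually exceeds it.

\section{Discussion and Future Work}

\textbf{Key take-aways.}
The value table of \algo is a fixed affine function of its advantage table. Once it is eliminated, value sharing only alters the target of the sampled entry, and the condition $\kappa_\beta>0$ keeps that target contractive. The Markov chain then enters the analysis only through its visit counts.

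\textbf{Future work.}
We have not reproved the finite-time bounds of \citet{saha2026} for two timescales or for smoothly decreasing $\beta$, and we have not computed the constant $C$. The argument does not decide whether single-timescale \algo converges when $\kappa_\beta\le0$. The conservation law also depends on fixed importance weights, so a behavior policy that changes with the iterates would need a further idea.

\appendix

\section*{Overview of the Appendix}
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Appendix~\ref{app:finite}} proves Theorem~\ref{thm:finite} and compares its stepsize condition with the original one.
\item \textbf{Appendix~\ref{app:two}} proves Theorem~\ref{thm:two}.
\item \textbf{Appendix~\ref{app:tools}} states the three standard estimates used in Appendix~\ref{app:finite}.
\end{itemize}
Theorem~\ref{thm:as} depends on none of this material.

\section{Finite-Time Guarantees: Detailed Proof}
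\label{app:finite}

Write $\kappa$, $L$, $c_2$ for $\kappa_\beta$, $L_\beta$, $c_{2,\beta}$. Set $\ell:=2L$ and $g:=\kappa/\ell\le1/2$. The letter $C$ denotes absolute constants.

\subsection{Adding the value table}

Passing from $x_t$ to $e_t$ through \eqref{eq:invariant} costs a factor $1+1/\beta$. To keep the constants absolute when $\beta$ is small, we also track $v_t$. (For $\beta\ge1$, one may skip this step and take $z_t=x_t$.) Let $J$ consist of all pairs and all states, so that $|J|\le2N$, and define
\[
z_t(s,a):=x_t(s,a),\qquad z_t(s):=v_t(s)/4 .
\]
Then $\|e_t\|\le5\|z_t\|$. Since $v_0=Be_0/(1+\beta)$ and $x_0=e_0-v_0$, we also have $\|z_0\|\le2\|e_0\|$. For a state $s$, put $I_t(s):=\mathbf 1\{s_t=s\}$ and $\mu_s:=d(s)$.

\begin{lemma}[Joint recursion]
\label{lem:joint}
If $\kappa>0$, then $(z_t)$ satisfies \eqref{eq:form} for all $j\in J$, with $\lambda_t(j)=\alpha_tw_jI_t(j)$, martingale differences $\zeta_t(j)$, and constants $w_j>0$ and $\rho_j\ge0$ such that
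\[
\mu_jw_j\le\ell,\qquad \mu_jw_j(1-\rho_j)\ge\kappa,\qquad |\zeta_t(j)|\le\alpha_tL\sqrt{c_2}.
\]
\end{lemma}

\begin{proof}
Note that $(1+\beta/b_{\min})\sigma\le L\sqrt{c_2}$. For pairs, the claim is therefore Lemma~\ref{lem:form}. For states, let $\tilde x_t:=x_t-Bx_t$. Then $\|\tilde x_t\|\le2(1-b_{\min})\|x_t\|$, and $e_t=(1+\beta)v_t+\tilde x_t$ by \eqref{eq:invariant}. Hence \eqref{eq:td} reads
\[
\delta_t=\xi_t-(1+\beta)v_t(s_t)+\bigl[\gamma\Delta_t-\tilde x_t(s_t,a_t)\bigr].
\]
The bracket has absolute value at most
$\gamma(1+\beta)\|v_t\|+2\|\tilde x_t\|\le4\bigl(\gamma(1+\beta)+1-b_{\min}\bigr)\|z_t\|$.
So $z_{t+1}(s)=z_t(s)+\alpha_tI_t(s)\delta_t/4$ has the form \eqref{eq:form}, with
\[
w_s=1+\beta,\qquad \rho_s=\gamma+\frac{1-b_{\min}}{1+\beta},\qquad \zeta_t(s)=\alpha_tI_t(s)\xi_t/4 .
\]
We have $1+b_{\min}\ge2\min_a\pi_b(a|s)$: both sides equal $2$ if $|\cA|=1$, and otherwise the right side is at most $1$. Therefore
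\[
\mu_sw_s(1-\rho_s)=d(s)\bigl[(1-\gamma)\beta-(1+\gamma)+1+b_{\min}\bigr]\ge\kappa .
\]
Finally, $\kappa>0$ implies $\beta+2b_{\min}>1$, so $\mu_sw_s\le2d(s)(\beta+b_{\min})\le\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

By \eqref{eq:steps},
\[
\omega:=\frac{\ell\alpha_0\tmix}{\mu_{\min}^2}\le\frac1{1000\log N}<0.002 .
\]
In particular, $\ell\alpha_t\le\omega$ and $\lambda_t(j)\le\alpha_0\ell/\mu_j\le\omega$. Condition \eqref{eq:steps} also gives $\sum_t\alpha_t=\infty$. Set $n_0:=0$, and let $n_{p+1}$ be the largest $m$ with $\ell\sum_{t=n_p}^{m-1}\alpha_t\le1$. For one window $[n,m]=[n_p,n_{p+1}]$, define
\begin{gather*}
T:=\ell\sum_{t=n}^{m-1}\alpha_t\in[0.99,1],\qquad
f_j:=\frac{\ell}{\mu_j}\sum_{t=n}^{m-1}\alpha_tI_t(j),\\
D:=\max_{j\in J}|f_j-T|,\qquad
\varepsilon:=\max_{n\le k\le m}\Bigl\|\sum_{t=n}^{k-1}\zeta_t\Bigr\| .
\end{gather*}

\paragraph{Step 1: one window, pathwise.}
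We have $\sum_{t=n}^{m-1}\lambda_t(j)=\theta_jf_j$, where $\theta_j:=\mu_jw_j/\ell\le1$ and $\theta_j(1-\rho_j)\ge g$. Recall that $e^{-2y}\le1-y\le e^{-y}$ on $[0,1/2]$ and that $1-e^{-y}\ge y/2$ on $[0,1]$. Thus, for $n\le t\le m$,
\[
1-\Lambda_{n,t}(j)\ge q:=e^{-2-2D},
\qquad
(1-\rho_j)\Lambda_{n,m}(j)\ge(1-\rho_j)\bigl(1-e^{-\theta_j(T-D)_+}\bigr)\ge\frac g2(T-D).
\]
Let $X:=\max_{n\le t\le m}\|z_t\|$. Since $\rho_j\Lambda_{n,t}(j)\le1-q$, Lemma~\ref{lem:path} gives
\[
|z_t(j)|\le\bigl[1-(1-\rho_j)\Lambda_{n,t}(j)\bigr]\|z_n\|+(1-q)\bigl(X-\|z_n\|\bigr)+2\varepsilon .
\]
Bounding the square bracket by $1$ and maximizing over $t$ and $j$ yields $X-\|z_n\|\le R:=2\varepsilon/q$. The last two terms therefore sum to at most $R$, and
\begin{equation}
\label{eq:window}
\max_{n\le t\le m}\|z_t\|\le\|z_n\|+R,
\qquad
\|z_m\|\le\Bigl(1-\frac g2(T-D)\Bigr)\|z_n\|+R .
\end{equation}

\paragraph{Step 2: visit counts.}
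Condition on $\cF_n$. Then $Y_{n+1},\dots,Y_m$ is a Markov chain, and $I_t(j)$ is a function of $Y_{t+1}$ with stationary mean $\mu_j$. By Lemma~\ref{lem:tools}(a),
\[
\bigl|\E[f_j\mid\cF_n]-T\bigr|\le2\tmix\ell\alpha_0/\mu_{\min}\le2\omega .
\]
Apply Lemma~\ref{lem:tools}(b) with $b_t=\ell\alpha_t/\mu_j$, for which $\tmix\sum_tb_t^2\le\omega$. A union bound over $J$ gives, for $u\ge0$,
\[
\PP(D>2\omega+u\mid\cF_n)\le4Ne^{-2u^2/(9\omega)}\le N^{3-200u^2}.
\]
Integrating this tail gives $\E[(D-2\omega)_+^2\mid\cF_n]\le(3+1/\log N)/200<0.15^2$. The tail is also at most $\min\{1,2^{3-200u^2}\}$. Consequently,
\begin{equation}
\label{eq:counts}
\E[D^2\mid\cF_n]^{1/2}\le0.2,\qquad \E e^{8D}\le C .
\end{equation}

\paragraph{Step 3: noise.}
On the window, $\sum_t\alpha_t^2L^2c_2\le\alpha_nLc_2/2$. Lemma~\ref{lem:tools}(c) and a union bound give
$\PP(\varepsilon\ge u)\le4N\exp(-u^2/(\alpha_nLc_2))$,
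so $\E\varepsilon^4\le C(\alpha_nLc_2\log N)^2$. By Cauchy--Schwarz and \eqref{eq:counts},
\[
\E R^2\le4e^4\bigl(\E e^{8D}\bigr)^{1/2}\bigl(\E\varepsilon^4\bigr)^{1/2}\le H^2\alpha_n,
\qquad H^2:=CLc_2\log N .
\]

\paragraph{Step 4: summing over windows.}
Let $E_t:=(\E\|z_t\|^2)^{1/2}$. Given $\cF_n$, the factor multiplying $\|z_n\|$ in \eqref{eq:window} has $L^2$ norm at most $1-g(0.99-0.2)/2\le e^{-g/3}$. Since $z_n$ is $\cF_n$-measurable, Minkowski's inequality gives
\[
E_m\le e^{-g/3}E_n+H\sqrt{\alpha_n},
\qquad
E_t\le E_n+H\sqrt{\alpha_n}\quad(n\le t\le m).
\]
By \eqref{eq:steps}, $\alpha_t/\alpha_{t+1}\le e^{\kappa\alpha_t/4}$, so $\sqrt{\alpha_t}$ falls by a factor of at most $e^{g/8}$ across a window. For $n_p\le k\le n_{p+1}$, it follows that
\[
E_k\le e^{-gp/3}E_0+H\sqrt{\alpha_k}\sum_{l=0}^{p}e^{-g(p-1-l)/3}\,e^{g(p+1-l)/8}
\le e^{-gp/3}E_0+\frac{CH\sqrt{\alpha_k}}{g}.
\]
Here $g(p+1)\ge\kappa\sum_{t<k}\alpha_t$ and $H^2/g^2\le CL^3c_2\log N/\kappa^2$. Squaring, and using $\|e_k\|\le5\|z_k\|$ and $E_0\le2\|e_0\|$, proves the theorem. \qed

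\subsection{Comparison of the stepsize conditions}
\label{app:steps}

Theorem~B.4 of \citet{saha2026} treats the schedules $\alpha_t\equiv\alpha$ and $\alpha_t=4/(\kappa(t+h))$. Both satisfy the first condition in \eqref{eq:steps}. With $m_k:=t_{\alpha_kL}$, that theorem requires in particular that, whenever $k\ge m_k$,
\[
L\sum_{t=k-m_k}^{k-1}\alpha_t\le\chi:=\frac{\kappa^2}{912e\,L^2A_\beta^2\log N},
\qquad
A_\beta:=2+\frac{(1+\beta/b_{\min})(1+\gamma)}{L}.
\]
We check that this implies the second condition in \eqref{eq:steps} when $\alpha_0L\le1/4$. Since $w_i\le LA_\beta$ and $\kappa\le\mu_iw_i$ for every pair $i$, we have $\chi\le\mu_{\min}^2/(2479\log N)$. The sequence $(m_k)$ is non-decreasing and at least $\tmix$, so the first $k$ with $k\ge m_k$ satisfies $k=m_k\ge\tmix$. Hence $L\sum_{t<\tmix}\alpha_t\le\chi$. For $t<\tmix$, the bound $\alpha_t/\alpha_{t+1}\le e^{\kappa\alpha_t/4}$ and $\kappa\le L$ give $\alpha_t\ge\alpha_0e^{-\chi/4}$. Therefore
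$\alpha_0L\tmix\le\chi e^{\chi/4}\le\mu_{\min}^2/(2000\log N)$.

\section{Two-Timescale \algo: Detailed Proof}
\label{app:two}

Let $\phi_t:=1/(1+\beta_t)$, which decreases to $0$. Keep $e_t=Q_t-Q^\star$, and now define $x_t:=e_t-\phi_tBe_t$. Then $\beta_te_t=\beta_tx_t+Bx_t$, as in \eqref{eq:invariant}. Step $t$ adds $(\alpha_t+\tau_t)\delta_t=\alpha_t\delta_t/\phi_t$ to $(Be)(s_t)$. Thus $\phi_tB(e_{t+1}-e_t)=V_{t+1}-V_t$, and
\[
x_{t+1}=x_t+(A_{t+1}-A_t)+(\phi_t-\phi_{t+1})Be_{t+1}.
\]
The computation in Lemma~\ref{lem:form}, with $\beta_t$ in place of $\beta$, puts this in the form \eqref{eq:form} with
\[
\lambda_t(i)=\Bigl(\alpha_t+\frac{\tau_t}{\pi_i}\Bigr)I_t(i),
\qquad
\zeta_t(i)=\frac{\tau_tI_t(i)\xi_t}{\pi_i}+(\phi_t-\phi_{t+1})(Be_{t+1})(i).
\]
The factor $\rho_i$, evaluated at $\beta_t$, tends to $\gamma$. Put $\rho:=(1+\gamma)/2$. For all large $n$ we have $\rho+4\phi_n<1$ and, for every $t\ge n$,
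\[
\lambda_t(i)\le1,\qquad |u_t(i)|\le\rho\|x_t\|,\qquad \|e_t\|\le2\|x_t\| .
\]
Define $\varepsilon_n$ as in Step~1 of the proof of Theorem~\ref{thm:as}, using only the first term of $\zeta_t$. Steps~1 and~2, with $\tau_t$ in place of $\alpha_t$, show that almost surely $\varepsilon_n\to0$ and $\sum_t\lambda_t(i)=\infty$. If $\|x_k\|\le X$ for $n\le k\le t$, then the partial sums of the second term of $\zeta$ over this range are at most $2\phi_nX$, by telescoping. Lemma~\ref{lem:path} therefore gives
\[
|x_t(i)|\le\bigl(1-\Lambda_{n,t}(i)\bigr)\|x_n\|+(\rho+4\phi_n)X+2\varepsilon_n .
\]
Step~3 now applies with $\rho+4\phi_n$ in place of $\rho$. It yields $x_t\to0$, and hence $e_t\to0$, almost surely. \qed

\section{Standard Probability Estimates}
\label{app:tools}

\begin{lemma}
\label{lem:tools}
Let $(Y_t)$ be a finite ergodic Markov chain with mixing time $\tmix\ge1$ and any initial distribution, and let $u\ge0$.
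\begin{enumerate}[(a),leftmargin=*]
\item After $k$ steps, the law of the chain is within $2^{-\lfloor k/\tmix\rfloor}$ of the stationary distribution in total variation \citep[Section~4.5]{levin2017}.

\item If $f=\sum_th_t(Y_t)$ is a finite sum with $0\le h_t\le b_t$, then
\[
\PP(|f-\E f|\ge u)\le2\exp\Bigl(-\frac{2u^2}{9\tmix\sum_tb_t^2}\Bigr)
\]
\citep[Corollary~2.11 and Remark~2.12]{paulin2015}.

\item If $(M_k)_{0\le k\le m}$ is a real martingale with $M_0=0$ and $|M_{k+1}-M_k|\le b_k$ for constants $b_k$, then
\[
\PP\Bigl(\max_k|M_k|\ge u\Bigr)\le2\exp\Bigl(-\frac{u^2}{2\sum_kb_k^2}\Bigr).
\]
This is the maximal form of the Azuma--Hoeffding inequality \citep{hoeffding1963}.
\end{enumerate}
\end{lemma}

\end{document}
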